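# An absolute error floor for universal transversal gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative versions of the Eastin–Knill theorem give errors that vanish as the code grows, and on one code block universal transversal gates can be combined with arbitrarily accurate erasure correction. We prove that this fails once gates act between blocks. Let logical qubits be encoded independently in any code that approximately corrects the erasure of each site. The number of sites is arbitrary, and their dimensions may be infinite. Then one of $H$, $T$ and CNOT has transversal error above $1.4\%$, and the Toffoli gate has error at least $(\sqrt2-1)^3\approx7.1\%$, even with unlimited entanglement assistance. We also classify the finite sets of qubit gates containing CNOT that can be made transversal to arbitrary accuracy. They consist entirely of Clifford gates, entirely of affine permutations with phases in the $Z$ basis, or entirely of such gates in the $X$ basis. If CNOT and $H$ are exactly transversal, doing nothing is an optimal transversal approximation, in purified distance, to every $Z$ rotation by at most $\pi/4$. For exact finite-dimensional codes, a constant floor persists when arbitrarily many exchangeable blocks share a fixed finite-dimensional reference frame.

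## Introduction

The Eastin–Knill theorem [1] says that a finite-dimensional code detecting local errors has no universal set of transversal gates. Since computation only needs accurate gates, the practical question is whether the obstruction survives approximation.

For one code block it largely does not. Covariant codes implement every logical unitary transversally, and their erasure error tends to zero with the number or dimension of the sites [2–4,7]. The known lower bounds decay accordingly [3–8]. Liu and Zhou [9] allowed the gates to be inexact as well. They showed that an exact isometric code on $n$ sites violates an on-site $U(1)$ symmetry with bounded charges by $\Omega(n^{-1/2})$, and that quantum Reed–Muller codes attain this scaling. They left open the corresponding limits on universal computation.

Here we study gate errors when each logical qubit has its own block, so that universality requires an entangling gate between blocks. The trade-off is then replaced by an absolute constant (Theorem 1). Given an accurate CNOT, we determine which other gates can be accurate (Theorem 2 and Corollary 3), with sharp constants for rotations (Corollary 4). Theorem 5 treats blocks that share a reference frame. Throughout, the partition into sites is fixed, sites do not communicate during a gate, and the output is compared with the ideal output in the same code.

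The closest earlier results concern exact gates. For qubit stabilizer codes, transversal gates have been classified [10,11] and the Toffoli gate excluded [12]. Newman and Shi [13] excluded the Toffoli gate for all but an exceptional family of qubit codes. Recent structure theorems cover exact diagonal gates on general finite-dimensional codes [14]. To our knowledge, no earlier lower bound on gate error is independent of both the length and the local dimension of the code.

Our proof reduces the problem to Tsirelson's bound [16]. The idea that local multiplication of shared bits would be too powerful comes from work on nonlocal boxes [17] and classical secret sharing [18]. The difficulty here is that an inexact gate can leave the code space, after which later gates carry no guarantee. We handle this with a recursion that controls the accumulated error and the remaining signal in two different norms.

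## Results

### Setting: code accuracy and gate error.

A *code* is a channel $\mathcal E$ from a qubit to $S_1\otimes\cdots\otimes S_n$, where the sites $S_l$ are separable Hilbert spaces. It need not be isometric. In particular, finite-dimensional subsystem codes are included by taking the gauge system maximally mixed.

Let $\varepsilon_l$ be the inaccuracy of correcting the erasure of site $l$. This is the infimum, over recovery channels $\mathcal R$, of the purified distance between $\mathcal R\circ\mathrm{Tr}_l\circ\mathcal E$ and the identity channel. The purified distance is $\sqrt{1-f^2}$, where $f$ is the root fidelity; for channels it is maximized over inputs with a reference system. We call a code *protected* if
$$\varepsilon_l\le 1/4\quad\text{for every }l.$$
Every code of distance at least two is protected.

A *transversal operation* $\mathcal W$ on several blocks first appends an ancilla with one part at each site. The ancilla state is fixed but arbitrary, and may be entangled across sites. The operation then applies a product of channels, the $l$-th acting on site $l$ of the ancilla and of all the blocks. For an $M$-qubit unitary $U$, with channel $\mathcal U$, define
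$$\delta(U):=\inf_{\mathcal W}\ \tfrac12\big\|\mathcal W\circ\mathcal E^{\otimes M}-\mathcal E^{\otimes M}\circ\mathcal U\big\|_\diamond .$$
Define $\delta_{\rm pur}(U)\ge\delta(U)$ in the same way using the purified distance. Put $U_\theta=e^{-i\theta Z/2}$, so that $T=U_{\pi/4}$ up to a phase. For logical charge $Z/2$ and any on-site physical charge, the covariance violation of Ref. [9] satisfies $\delta_{\rm global}\ge\delta_{\rm pur}(U_\theta)$ for all $\theta$.

### Universality vs. QEC.

**Theorem 1.** *Every protected code satisfies:*

*(i) $\delta(\mathrm{Toffoli})\ge\delta_0:=(\sqrt2-1)^3>0.071$;*

*(ii) $\max\{\delta(H),\delta(T),\delta(\mathrm{CNOT})\}>0.014$;*

*(iii) if $\delta(H)=\delta(T)=0$, then $\delta(\mathrm{CNOT})>0.036$.*

A floor follows for any finite gate set, on logical systems of any finite dimension, whose circuits on three blocks are dense up to phase. Fix a circuit of $L$ gates within diamond distance $0.01$ of a unitary that acts as the Toffoli gate on qubit subspaces. By (i), on every protected code some gate has error above $0.06/L$.

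We now explain the main idea. A transversal CNOT lets the sites compute the XOR of two encoded bits. This forces every set of sites to know a logical bit either almost perfectly or hardly at all. A minimal set that knows the bit splits into two ignorant parts $B$ and $C$, which removes $n$ from the problem. Next, XOR forces a certain correlation between $B$ and $C$ to be nearly maximal, whatever their dimensions. A transversal AND would multiply that correlation by about $1/\sqrt2$ or less, by Tsirelson's argument.

### Symmetry vs. entangling gates.

Let $\mathcal P$ be one of the sets $\{I,Z\}$, $\{I,X\}$, $\{I,X,Y,Z\}$, and let $\mathcal P^M$ be the Pauli strings of length $M$ with letters in $\mathcal P$. Define
$$\nu_{\mathcal P}(U):=\max_{P\in\mathcal P^M}\ \min_{P'\in\mathcal P^M}\ \frac{1-2^{-M}|\mathrm{Tr}(P'U^\dagger PU)|}{2}.$$
This vanishes exactly when $U$ permutes $\mathcal P^M$ up to signs. For the full Pauli set, these are the Clifford gates. For $\{I,Z\}$ they are the *$Z$-affine* gates
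$$|x\rangle\mapsto e^{i\phi(x)}|Ax+a\rangle,$$
with $A$ invertible over $\mathbb F_2$ and $\phi$ arbitrary. For $\{I,X\}$ they are the *$X$-affine* gates, obtained by conjugating with $H^{\otimes M}$.

**Theorem 2.** *Let a protected code have $\eta:=\delta(\mathrm{CNOT})<1/8$. Put $\xi=\eta\log_2(1/\eta)$, with $\xi=0$ if $\eta=0$. There is a choice of $\mathcal P$, depending only on the code, such that every $M$-qubit unitary satisfies*
$$\delta(U)\ge\nu_{\mathcal P}(U)-C_M\xi,\qquad \delta_{\rm pur}(U)\ge\sqrt{\nu_{\mathcal P}(U)}-C_M\sqrt\xi .$$
*The constant $C_M$ depends only on $M$. If $\eta\le1/16$ and $\delta(H)\le1/4$, one can take $\mathcal P=\{I,X,Y,Z\}$.*

**Corollary 3.** *Let $\Sigma$ be a finite set of gates on qubits that contains CNOT. The infimum of $\max_{U\in\Sigma}\delta(U)$ over all protected codes is zero if and only if the gates of $\Sigma$ are all Clifford, all $Z$-affine, or all $X$-affine. In these cases, qubit stabilizer codes suffice.*

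So, once CNOT is required, nonadditive codes, oscillators, approximate error correction and entanglement assistance make no new gate set available.

**Corollary 4.** *Let a protected code have $\eta=\delta(\mathrm{CNOT})\le1/16$ and $\delta(H)\le1/4$. For $|\theta|\le\pi/4$,*
$$\sin\tfrac{|\theta|}2-C_1\sqrt\xi\ \le\ \delta_{\rm pur}(U_\theta)\ \le\ \sin\tfrac{|\theta|}2 .$$
*If also $\eta=\delta(T^2)=0$, then $\delta(T)=\sin^2(\pi/8)$.*

For these codes, the bound $\delta_{\rm global}=\Omega(n^{-1/2})$ of Ref. [9] becomes $\delta_{\rm global}\ge\sin(\pi/8)-C_1\sqrt\xi$, with no restriction on the size of the physical charges.

### Shared reference frames.

One can try to avoid independence by encoding all blocks relative to a common frame $F=F_1\otimes\cdots\otimes F_n$. Let the frame and the sites be finite-dimensional. A *scalable encoding* is a sequence of channels $\mathcal E_M$, for $M\ge1$, from $M$ qubits to the same frame $F$ and $M$ blocks, with two properties:

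- permuting the logical qubits permutes the blocks;
- discarding the last block is the same as discarding the last qubit and applying $\mathcal E_{M-1}$.

Here $\varepsilon_l$ denotes the inaccuracy of $\mathcal E_1$ under erasure of $F_lS_l$.

**Theorem 5.** *Suppose that one transversal operation on the frame and three blocks of a scalable encoding implements the Toffoli gate with diamond distance at most $\delta$, for every $M\ge3$. Then*
$$10\sum_{l=1}^n\varepsilon_l^2+29\,\delta\ge1 .$$

Exact erasure correction therefore forces $\delta\ge1/29$. At $\delta=0$ the bound is tight up to a constant. Indeed, store all the qubits unencoded at one random site and record its location in each $F_l$. This gives $\delta=0$ and $\sum_l\varepsilon_l^2\le1$.

### Concrete code examples.

Each of the three gates in Theorem 1(ii) is needed, as the following protected codes show.

| Code | Exactly transversal | Remaining gate |
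|---|---|---|
| Steane code | $H$, CNOT | $\delta(T)=\sin^2(\pi/8)$ |
| 15-qubit Reed–Muller code | $T$, CNOT | $\delta(H)\ge1/2$ |
| W-state code [3], $n\ge16$ | all of $SU(2)$ | $\delta(\mathrm{CNOT})>0.036$ |

The first row follows from Corollary 4 and the third from Theorem 1(iii). In the second row, the exact $T$ gate forces $\mathcal P=\{I,Z\}$ in Theorem 2. The best constant in Theorem 1(ii) thus lies between $0.014$ and $0.147$.

## Discussion

For independently encoded blocks, the Eastin–Knill obstruction has constant size, even in infinite dimension. The vanishing errors of covariant codes depend on the absence of entangling gates between such blocks.

The scope of the theorems matters. Gates that are transversal for different partitions can be universal [15], as can schemes that combine measurement outcomes from different sites. A single block can carry a fixed number of logical qubits with universal transversal gates and small erasure error [3,7]. Our results apply to such a block when gates between copies of it are required, but they do not bound its size. The optimal constants in Theorem 1 and the classification of gate sets without CNOT remain open.

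## Methods

### Preliminaries.

For an operator $Q$ on $M$ qubits, write $\Delta_Q=2^{-M}\mathcal E^{\otimes M}(Q)$. For a set $A$ of sites, a superscript $A$ denotes the marginal on those sites in every block. For $P\in\{X,Y,Z\}$, put
$$d_P(A)=\|\Delta_P^A\|_1 .$$
This is the trace distance on $A$ between the two encoded eigenstates of $P$. It is nondecreasing in $A$, and $d_P(\emptyset)=0$.

Errors add under composition of transversal operations, and discarding a block is transversal. If $\mathcal W$ implements $U$ with error at most $\delta$, and $Q$ is Hermitian with $\|Q\|_1\le2^M$, then
$$\|\mathcal W(\Delta_Q)-\Delta_{UQU^\dagger}\|_1\le2\delta. \tag{1}$$
A transversal operation induces a transversal operation on the marginals of each set $A$. Hence (1) also holds on every $A$. We work with implementations of error at most a stated value, and pass to infima at the end.

Let $\omega=\frac12\sum_P P^{\mathsf T}\otimes\Delta_P$ be the Choi state of $\mathcal E$, with reference qubit $R$. Choose $\pm1$-valued observables $a$ on $A$ and $b$ on $A^c$ attaining $d_Z(A)$ and $d_X(A^c)$. These numbers are the expectations in $\omega$ of $Z_R\otimes a$ and $X_R\otimes b$. The two observables anticommute, so
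$$d_Z(A)^2+d_X(A^c)^2\le1. \tag{2}$$
Recovery from erasure gives $d_P(\{l\}^c)\ge1-2\varepsilon_l^2$. Together with (2), this shows that a protected code satisfies
$$d_P([n])\ge7/8,\qquad d_P(\{l\})\le\sqrt{15}/8<1/2\qquad(P=X,Z). \tag{3}$$

### A correlation norm.

For a positive trace-class operator $\sigma$, put $\|b\|_\sigma=(\mathrm{Tr}\,\sigma b^\dagger b)^{1/2}$. Let $K$ be trace class on $B\otimes C$. We say that $(\sigma,\tau)$ *dominates* $K$ if
$$|\mathrm{Tr}\,K(b^\dagger\otimes c)|\le\|b\|_\sigma\|c\|_\tau$$
for all bounded $b$ on $B$ and $c$ on $C$. Let $\gamma(K)$ be the infimum of $\sqrt{\mathrm{Tr}\,\sigma\,\mathrm{Tr}\,\tau}$ over dominating pairs.

This is a variant of quantum maximal correlation [19] and of the Haagerup-type norms used for quantum games [20]. Its tensor property parallels that of XOR games [21].

**Lemma 6.** *(i) $\gamma$ is a seminorm, $\gamma(K)\le\|K\|_1$, and $|\mathrm{Tr}\,K(b\otimes c)|\le\gamma(K)\|b\|\|c\|$. Every state is dominated by its marginals.*

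*(ii) $\gamma(K\otimes K')\le\gamma(K)\gamma(K')$.*

*(iii) Transversal operations do not increase $\gamma$.*

*Proof.* (i) Homogeneity and the bound on product observables follow from the definition. Replacing $(\sigma,\tau)$ by $(t\sigma,\tau/t)$, we may assume equal traces. By Cauchy–Schwarz, a sum of dominating pairs dominates the sum of the operators. This gives the triangle inequality. The operator $|\phi\rangle\langle\psi|$ is dominated by the $B$ marginal of $\psi$ and the $C$ marginal of $\phi$. Summing over a singular value decomposition proves the remaining claims.

(ii) Let $L^2(\sigma)$ be the Hilbert space defined by $\|\cdot\|_\sigma$. Domination means that there is a contraction $V_K:L^2(\tau)\to L^2(\sigma)$ with
$$\langle b,V_Kc\rangle=\mathrm{Tr}\,K(b^\dagger\otimes c).$$
By compression with finite-rank product projections, every bounded operator on a tensor product is a strong-$*$ limit of finite sums of products of no larger norm. Therefore
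$$L^2(\sigma\otimes\sigma')=L^2(\sigma)\otimes L^2(\sigma'),\qquad V_{K\otimes K'}=V_K\otimes V_{K'}. \tag{4}$$

(iii) Appending a state does not increase $\gamma$, by (i) and (ii). The Kadison–Schwarz inequality gives $\|\Phi^\dagger(b)\|_\sigma\le\|b\|_{\Phi(\sigma)}$ for a channel $\Phi$. So $(\Phi_B(\sigma),\Phi_C(\tau))$ dominates $(\Phi_B\otimes\Phi_C)(K)$. ∎

### The XOR dichotomy.

For $0\le\eta<1/8$, let
$$\kappa=\kappa(\eta)=\tfrac12\big(1-\sqrt{1-8\eta}\big).$$
Then $\kappa<1/2$, $\kappa(1-\kappa)=2\eta$ and $\kappa\le4\eta$.

**Lemma 7.** *Let $\Delta$ be Hermitian and trace class on $B\otimes C$. Suppose that a transversal operation satisfies $\|\mathcal W(\Delta\otimes\Delta)-\Delta\|_1\le2\eta$, with $\eta<1/8$. Then either $\|\Delta\|_1\le\kappa$ or $\gamma(\Delta)\ge1-\kappa$.*

*Proof.* Suppose that $\gamma(\Delta)<1-\kappa$. Define decompositions $\Delta=E_t+N_t$ by $E_0=0$ and
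$$E_{t+1}=\mathcal W(E_t\otimes E_t)+\Delta-\mathcal W(\Delta\otimes\Delta).$$
Then
$$N_{t+1}=\mathcal W(N_t\otimes N_t+N_t\otimes E_t+E_t\otimes N_t).$$
By Lemma 6 and induction, $\|E_t\|_1\le e_t$ and $\gamma(N_t)\le g_t$, where
$$e_0=0,\quad e_{t+1}=e_t^2+2\eta,\qquad g_0=\gamma(\Delta),\quad g_{t+1}=g_t^2+2e_tg_t .$$
Both $e_t$ and $e_t+g_t$ are orbits of $s\mapsto s^2+2\eta$. The fixed points of this map are $\kappa$ and $1-\kappa$, and every orbit starting in $[0,1-\kappa)$ converges to $\kappa$. Hence $e_t\to\kappa$ and $g_t\to0$.

Let $O=\sum_jb_j\otimes c_j$ be a finite sum with $\|O\|\le1$. Then
$$|\mathrm{Tr}\,\Delta O|\le e_t+g_t\sum_j\|b_j\|\|c_j\|\longrightarrow\kappa .$$
The supremum of the left side over such $O$ is $\|\Delta\|_1$. ∎

CNOT maps $Z\otimes Z$ to $I\otimes Z$ and $X\otimes X$ to $X\otimes I$. Suppose it has error at most $\eta<1/8$. Discarding one output block in (1) verifies the hypothesis of Lemma 7 for $\Delta_Z^A$ and $\Delta_X^A$, for every $A$ and every bipartition of $A$.

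So, for $P=X,Z$, there are two possibilities. Either $d_P(A)\le\kappa$, or $d_P(A)\ge\gamma(\Delta_P^A)\ge1-\kappa$ for every bipartition of $A$. In the second case we say that $A$ *knows* $P$. This is equivalent to $d_P(A)>1/2$.

### Proof of Theorem 1.

Let $\rho_y=\mathcal E(|y\rangle\langle y|)$. Let $s$ be a $2\times2$ sign matrix with exactly one entry $-1$, so that $\|s\|=\sqrt2$. Put
$$G=\tfrac14\sum_{y,z}s_{yz}\,\rho_y\otimes\rho_z .$$

**Lemma 8.** *If $B,C$ are disjoint and $d_Z(B),d_Z(C)\le\kappa$, then $\gamma(G^{B\cup C})\le(1+\kappa)/\sqrt2$.*

*Proof.* Put $\sigma=\Delta_I^B+|\Delta_Z^B|$ and $\tau=\Delta_I^C+|\Delta_Z^C|$. Their traces are at most $1+\kappa$. Since $\rho_y=\Delta_I+(-1)^y\Delta_Z$, we have $\rho_y^B\le\sigma$ and $\rho_z^C\le\tau$. By Lemma 6(i), the states $\rho_y$ and $\rho_z$ define contractions
$$V_y:L^2(\rho_y^C)\to L^2(\sigma),\qquad V'_z:L^2(\tau)\to L^2(\rho_z^B).$$
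For operators $b,c$ on two blocks, regard $b$ as an element of $L^2(\sigma\otimes\rho_z^B)$ and $c$ as an element of $L^2(\rho_y^C\otimes\tau)$. The vectors
$$u_z=(1\otimes V_z'^\dagger)b,\qquad v_y=(V_y\otimes1)c$$
all lie in $L^2(\sigma)\otimes L^2(\tau)$. By (4),
$$\mathrm{Tr}\,G(b^\dagger\otimes c)=\tfrac14\sum_{y,z}s_{yz}\langle u_z,v_y\rangle .$$
As $\rho_0+\rho_1=2\Delta_I$, its modulus is at most
$$\frac{\sqrt2}4\Big(\sum_z\|u_z\|^2\Big)^{1/2}\Big(\sum_y\|v_y\|^2\Big)^{1/2}\le\frac1{\sqrt2}\,\|b\|_{\sigma\otimes\Delta_I^B}\,\|c\|_{\Delta_I^C\otimes\tau}.\qquad∎$$

**Proposition 9.** *Let $\mathcal E$ be any code and let $\eta<1/8$. Suppose that transversal operations satisfy*
$$\|\mathcal W(\Delta_Z\otimes\Delta_Z)-\Delta_Z\|_1\le2\eta,\qquad\|\mathcal W'(G\otimes\Delta_Z)-\Delta_Z\|_1\le2\zeta. \tag{5}$$
*If $d_Z([n])>\kappa$ and $d_Z(\{l\})<1-\kappa$ for all $l$, then*
$$2\zeta\ge(1-\kappa)\Big(1-\frac{1+\kappa}{\sqrt2}\Big). \tag{6}$$

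*Proof.* By Lemma 7, $[n]$ knows $Z$, and no set of at most one site does. Split a minimal set that knows $Z$ into nonempty parts $B,C$. Then $d_Z(B),d_Z(C)\le\kappa$, and $g:=\gamma(\Delta_Z^{B\cup C})\ge1-\kappa$. Lemmas 6 and 8 give
$$g\le\frac{1+\kappa}{\sqrt2}\,g+2\zeta .$$
This proves (6) when its right side is positive. Otherwise (6) is trivial. ∎

By (3), a protected code meets the conditions on $d_Z$. If $\zeta=m\eta$, substituting $2\eta=\kappa(1-\kappa)$ in (6) gives
$$\kappa\ge\frac{\sqrt2-1}{m\sqrt2+1}. \tag{7}$$

To obtain the second relation in (5), let $Q=\sum_{y,z,t}s_{yz}(-1)^t|yzt\rangle\langle yzt|$, so that $\Delta_Q=G\otimes\Delta_Z$. Any unitary that, up to phases on basis states, flips $t$ exactly when $s_{yz}=-1$ maps $Q$ to $I\otimes I\otimes Z$. By (1), an implementation of such a unitary with error $\zeta$ suffices.

For (i), the Toffoli gate is such a unitary. It also implements CNOT with the same error, using an ancilla block $\rho_1$ as a control. Thus $m=1$. Equation (7) gives $\kappa\ge(\sqrt2-1)^2$, and hence $\eta=\kappa(1-\kappa)/2\ge(\sqrt2-1)^3$.

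For (ii) and (iii), apply to the target the sequence
$$H,\ T,\ \mathrm{CNOT}_y,\ T,\ \mathrm{CNOT}_z,\ T,\ \mathrm{CNOT}_y,\ T,\ H,$$
where the subscript names the control. Between the Hadamard gates, a target value $t$ passes through $t$, $t\oplus y$, $t\oplus y\oplus z$ and $t\oplus z$. If $y=z=0$, it collects the phase $(-1)^t$. Otherwise exactly two of the four bits equal one, and the phase is $i$. The circuit therefore applies $X$ to the target if $y=z=0$, and $iZ^z$ otherwise, so it has the required form.

The circuit has nine gates, three of which are CNOTs. Taking $m=9$ in (7) gives $\eta>0.0146$, which proves (ii). Taking $m=3$ gives $\eta>0.0363$, which proves (iii). All three claims are trivial when $\eta\ge1/8$. ∎

### Proof of Theorem 2.

Fix a CNOT implementation with error at most $\eta\in(0,1/8)$. The theorem follows by letting $\eta$ decrease to $\delta(\mathrm{CNOT})$.

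*Step 1: choice of $\mathcal P$, $B$ and $C$.* Use the first of the following cases that applies.

- Some set knows $Z$ but not $X$. Take $\mathcal P=\{I,Z\}$, and let $A$ be a minimal subset of that set knowing $Z$.
- Some set knows $X$ but not $Z$. Do the same with $X$ and $Z$ exchanged.
- Every set knows both or neither. Take $\mathcal P=\{I,X,Y,Z\}$, and let $A$ be a minimal set knowing both.

By (1), $|d_X-d_Z|\le2\delta(H)$ on every set. If $\delta(\mathrm{CNOT})\le1/16$ and $\delta(H)\le1/4$, we can choose $\eta$ so that $2\delta(H)<1-2\kappa$. The third case then applies.

By (3), $A$ has at least two sites. Split it into nonempty parts $B$ and $C$. Neither part knows $X$ or $Z$.

CNOT maps $Y\otimes X$ to $Y\otimes I$ and $Z\otimes Y$ to $I\otimes Y$. Hence, on every set,
$$d_Y\le d_Y\min(d_X,d_Z)+2\eta .$$
So $d_Y\le\kappa$ on any set that fails to know at least one of $X$ and $Z$. We conclude that
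$$d_P(B),\,d_P(C)\le\kappa\quad(P=X,Y,Z),\qquad d_P(A)\le\kappa\quad(P\notin\mathcal P). \tag{8}$$
From now on, all encoded operators are restricted to $A=B\cup C$. By enlarging $C_M$, we may assume that $\eta\le1/(32M)$.

*Step 2: strings in $\mathcal P^M$ have nearly maximal correlation.* We claim that
$$\gamma(\Delta_P)\ge1-10M\eta\qquad(P\in\mathcal P^M). \tag{9}$$
First let $P\in\mathcal P^m$, with $m\le2M$, contain no $Y$. Letterwise CNOTs verify the hypothesis of Lemma 7 for $\Delta_P$, with $m\eta$ in place of $\eta$. Also $\|\Delta_P\|_1\ge(1-\kappa)^m>1/2$. Hence $\gamma(\Delta_P)\ge1-4m\eta$.

For general $P\in\mathcal P^M$, note that CNOT maps $Y\otimes Y$ to $-X\otimes Z$. So at most $M$ CNOTs turn $P\otimes P$ into a signed string in $\mathcal P^{2M}$ containing no $Y$. Therefore
$$\gamma(\Delta_P)\ge\gamma(\Delta_P)^2\ge\gamma(\Delta_P\otimes\Delta_P)\ge1-8M\eta-2M\eta .$$

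*Step 3: different Pauli operators are partly orthogonal.* Put $\sigma=\sum_P|\Delta_P^B|$ and $\tau=\sum_P|\Delta_P^C|$, summing over the four one-qubit Paulis. By (8), their traces are at most $1+3\kappa$. The Choi state satisfies $\omega^{RB}\le\frac12I\otimes\sigma$ and $\omega^C\le\tau$. Applying Lemma 6(i) to $\omega$, with the operators $\sum_PP^{\mathsf T}\otimes b_P$ and $c$, gives
$$\Big|\sum_P\mathrm{Tr}\,\Delta_P(b_P^\dagger\otimes c)\Big|\le\Big(\sum_P\|b_P\|_\sigma^2\Big)^{1/2}\|c\|_\tau .$$
Thus the operators $V_P:L^2(\tau)\to L^2(\sigma)$ associated with the $\Delta_P$ form a column of norm at most one. Exchanging $B$ and $C$ shows that they also form a row of norm at most one.

An off-diagonal block of an operator between $0$ and $1$ has norm at most $1/2$, as one sees by subtracting half the identity. Hence
$$\|V_PV_{P'}^\dagger\|\le\tfrac12,\qquad\|V_P^\dagger V_{P'}\|\le\tfrac12\qquad(P\ne P').$$
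By (4), the same bounds hold for distinct strings of length $M$. For the $r$-th tensor powers, they improve to $2^{-r}$.

The Cotlar–Stein lemma [23] states that $\|\sum_jL_j\|\le a$ whenever $\sum_k\|L_jL_k^\dagger\|^{1/2}\le a$ and $\sum_k\|L_j^\dagger L_k\|^{1/2}\le a$ for all $j$. Applied to the operators $\alpha_PV_P^{\otimes r}$, with $P$ ranging over strings of length $M$, it gives
$$\gamma\Big(\sum_P\alpha_P\Delta_P^{\otimes r}\Big)\le\big(1+4^M2^{-r/2}\big)(1+3\kappa)^{Mr}\max_P|\alpha_P|. \tag{10}$$

*Step 4: the largest Pauli coefficient bounds the correlation.* We use the three-qubit convolution circuit of Bu, Gu and Jaffe [22]. It consists of the CNOTs $2\to1$, $3\to1$, $1\to2$, $1\to3$, in this order. It maps $XXX$ to $XII$, $ZZZ$ to $ZII$, and $YYY$ to $-YII$.

For odd $r$, iterate this circuit $(r-1)/2$ times on each of $M$ logical positions, discarding two blocks each time. This gives a single transversal operation $\mathcal W_r$ and signs $s_P$ such that, for all strings $P$ of length $M$,
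$$\|\mathcal W_r(\Delta_P^{\otimes r})-s_P\Delta_P\|_1\le4Mr\eta. \tag{11}$$

Let $Q=\sum_Pq_PP$ be Hermitian with $\|Q\|\le1$, so that $|q_P|\le1$. Put $\mu(Q)=\max_{P\in\mathcal P^M}|q_P|$. By (8), the terms of $\Delta_Q$ outside $\mathcal P^M$ have total trace norm at most $4^M\kappa$. For the other terms, use (11) and then (10) with $\alpha_P=s_Pq_P$. This yields
$$\gamma(\Delta_Q)\le\big(1+4^M2^{-r/2}\big)(1+3\kappa)^{Mr}\mu(Q)+4^M(4Mr\eta+\kappa).$$
Let $r$ be the least odd integer at least $2\log_2(1/\eta)$. Then $2^{-r/2}\le\eta$ and $r\eta=O(\xi)$, so
$$\gamma(\Delta_Q)\le\mu(Q)+O_M(\xi). \tag{12}$$

*Step 5: the two bounds.* Assume that $\nu:=\nu_{\mathcal P}(U)>0$, since otherwise there is nothing to prove. Choose $P\in\mathcal P^M$ attaining $\nu$; it is not the identity. Put $Q=U^\dagger PU$, so that $\mu(Q)=1-2\nu$. If $U$ is implemented with error $\delta$, then (9), (1) and (12) give
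$$1-10M\eta\le\gamma(\Delta_P)\le\gamma(\Delta_Q)+2\delta\le1-2\nu+2\delta+O_M(\xi).$$
This is the first bound.

For the second, the Hahn–Banach theorem gives a linear functional bounded by $\gamma$ that takes the value $\gamma(\Delta_P)$ at $\Delta_P$. Since $\gamma\le\|\cdot\|_1$, it is represented by an operator of norm at most one. Let $O$ be the Hermitian part of that operator. Then $\mathrm{Tr}\,OK\le\gamma(K)$ for Hermitian $K$, with equality at $K=\Delta_P$.

Put $\pi_\pm=2^{-M}(I\pm P)$. The measurement $(I\pm O)/2$ distinguishes the two states $\mathcal E^{\otimes M}(\pi_\pm)$ with average error $p\le5M\eta$, by (9).

Let $\mathcal W$ implement $U$ with purified distance $\delta'$. Let $p'$ be the average error of the same measurement on its outputs for the logical inputs $U^\dagger\pi_\pm U$. The square root of an error probability is the purified distance from the distribution that never errs. The triangle inequality, followed by Minkowski's inequality for the average, therefore gives
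$$\sqrt{p'}\le\sqrt p+\delta'.$$
On the other hand,
$$1-2p'=\mathrm{Tr}\,O\,\mathcal W(\Delta_Q)\le\gamma(\Delta_Q)\le1-2\nu+O_M(\xi).$$
Hence $\delta'\ge\sqrt\nu-O_M(\sqrt\xi)$. ∎

### Proofs of Corollaries 3 and 4.

Suppose that the errors of all gates in $\Sigma$ tend to zero along a sequence of protected codes. Pass to a subsequence with the same $\mathcal P$. Theorem 2 then gives $\nu_{\mathcal P}(U)=0$ for all $U\in\Sigma$.

Conversely, the Steane code implements every Clifford gate. A $Z$-affine gate is, up to a global phase, a finite product of CNOTs, $X$ gates and rotations $U_\theta$; to see this, expand its phase function in parities. The $[[2^t-1,1,3]]$ Reed–Muller code implements CNOT, $X$ and $U_{2\pi j/2^{t-1}}$ exactly, for all integers $j$ [9,25]. The errors thus vanish as $t\to\infty$. The $X$-affine case follows by a logical Hadamard change of basis. This proves Corollary 3.

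For $|\theta|\le\pi/4$ and the full Pauli set, $\nu_{\mathcal P}(U_\theta)=\sin^2(\theta/2)$. This gives the lower bounds in Corollary 4. The identity operation has purified distance at most $\sin(|\theta|/2)$ from the ideal gate. Finally, use a shared random bit to apply either $I$ or $T^2$. The resulting logical channel is $T$ followed by a $Z$ error with probability $\sin^2(\pi/8)$. This gives the matching upper bound on $\delta(T)$. ∎

### Proof of Theorem 5.

We use the de Finetti theorem with a side system [24]. It states that, in finite dimensions, consistent states on $F\otimes J^{\otimes M}$, $M\ge1$, that are invariant under permutations of the copies of $J$ have the form
$$\int\Omega_\lambda\otimes\lambda^{\otimes M}\,d\mu(\lambda).$$
Here $\mu$ is a unique probability measure on states $\lambda$ of $J$, and each $\Omega_\lambda$ is a state of $F$.

Apply this to the Choi states of $\mathcal E_M$, with $J$ a block together with its reference qubit. The references are jointly maximally mixed, so by uniqueness almost every $\lambda$ has a maximally mixed reference. It is therefore the Choi state of a code $\mathcal E_\lambda$, and
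$$\mathcal E_M=\int\Omega_\lambda\otimes\mathcal E_\lambda^{\otimes M}\,d\mu .$$

Let $U$ be the Toffoli gate and $\mathcal W$ its implementation. For a Hermitian three-qubit operator $K$ of trace norm one, put
$$D_\lambda(K)=\mathrm{Tr}_F\,\mathcal W\big(\Omega_\lambda\otimes\mathcal E_\lambda^{\otimes3}(K)\big)-\mathcal E_\lambda^{\otimes3}(UKU^\dagger).$$
Feed halves of Bell pairs into $j$ further blocks. The hypothesis gives
$$\Big\|\int D_\lambda(K)\otimes\lambda^{\otimes j}\,d\mu\Big\|_1\le2\delta .$$
Measure each additional copy of $J$ with an informationally complete measurement, obtaining outcomes $y_1,\dots,y_j$. Then
$$\mathbb E\,\big\|\mathbb E[D_\lambda(K)\mid y_1,\dots,y_j]\big\|_1\le2\delta .$$
The infinite outcome sequence determines $\lambda$ almost surely. Bounded martingale convergence therefore gives $\mathbb E\|D_\lambda(K)\|_1\le2\delta$.

Take $K=|1\rangle\langle1|\otimes Z\otimes Z/4$ and $K=Q/8$, where $Q$ is the operator from the proof of Theorem 1 with $s_{yz}=(-1)^{yz}$. By Markov's inequality, both norms $\|D_\lambda(K)\|_1$ are below $2\delta_0$ with probability at least $1-2\delta/\delta_0$.

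For such $\lambda$, treating $\Omega_\lambda$ as an ancilla shows that $\mathcal E_\lambda$ satisfies (5) with $\eta=\zeta<\delta_0$. Then $\kappa<0.172$ and (6) fails. By Proposition 9, either $d_Z^\lambda([n])<0.172$, or $d_Z^\lambda(\{l\})>0.828$ for some $l$. In the second case, (2) gives $d_X^\lambda(\{l\}^c)<0.6$. In both cases,
$$\sum_l\big(2-d_X^\lambda(\{l\}^c)-d_Z^\lambda(\{l\}^c)\big)\ge\tfrac25 .$$
The sum is nonnegative for every other $\lambda$.

On the other hand, convexity of the trace norm and recovery for $\mathcal E_1$ give $\mathbb E\,d_P^\lambda(\{l\}^c)\ge1-2\varepsilon_l^2$. Taking expectations yields
$$4\sum_l\varepsilon_l^2\ge\tfrac25\Big(1-\frac{2\delta}{\delta_0}\Big).$$
Since $2/\delta_0<29$, the theorem follows. ∎
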